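\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\indep}{\perp\!\!\!\perp}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Affine Identifiability in Nonlinear Sufficient Dimension Reduction with a Gaussian Hidden Layer and a Generic Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
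A nonlinear sufficient predictor is ordinarily determined only up to an arbitrary one-to-one transformation. We show that, generically, Gaussian noise in one hidden layer reduces this ambiguity to an affine map. The response is drawn by a Markov kernel, the decoder, from $f(X)+e$, where $e$ is standard Gaussian and $f$ is any measurable map such that $f(X)$ has a density on $\R^q$. We prove that $f(X)$ is an affine function of the predictor in every other model of this form that has the same conditional law, provided that this predictor has dimension at most $q$ or has a density. The competing decoder is unrestricted. The result holds almost surely after an arbitrarily small random perturbation of any true decoder, as long as the response can take $q+2$ values. With at most $q+1$ values it fails for every decoder. It also holds, with a scalar response and no perturbation, for almost all weights of a ReLU stochastic neural network of any depth and widths. For classification, we deduce that maximum likelihood over all decoders and a bounded sieve of encoders of small entropy recovers $f$ up to an affine map.
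\end{abstract}

\section{Introduction}

Sufficient dimension reduction (SDR) replaces an input $X\in\R^p$ by a statistic of lower dimension that is equally informative about a response $Y$. In symbols, it seeks a map $f:\R^p\to\R^q$ with
\begin{equation}\label{sdr}
Y\indep X\mid f(X).
\end{equation}

When $f$ is linear, the target is a subspace \cite{Li91}. The reduced predictor is then defined up to an invertible linear map, and the outputs of different methods can be compared directly.

When $f$ is nonlinear, the target is only a $\sigma$-field, called the central $\sigma$-field \cite{Lee13}. Every one-to-one transformation of $f(X)$ satisfies (\ref{sdr}) as well. Since $\R^q$ and $\R$ are Borel isomorphic, even the dimension $q$ has no meaning without further conditions. Deep methods for nonlinear SDR \cite{Ban18,Huang24,Chen24} inherit this ambiguity, because a flexible network placed after $f$ can undo a distortion of $f$.

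Liang, Sun and Liang \cite{LSL22} singled out this lack of identifiability as a basic obstacle to deep SDR. They proposed the stochastic neural network (StoNet), which adds Gaussian noise to each hidden layer, and argued that it avoids the obstacle because its last layer is a simple regression. Their theory assumes uniqueness of the parameters and does not prove that the representation is identifiable. Later work on the StoNet likewise imposes identifiability conditions \cite{Kim26} or studies quantities that are invariant under the ambiguity \cite{Fang26}. This leaves the question of whether a stochastic layer can determine a nonlinear sufficient predictor more precisely than its $\sigma$-field.

We show that it can, and that the model fitted after the layer need not be simple. Consider
\begin{equation}\label{model}
Z=f(X)+e,\qquad e\sim N(0,I_q),\qquad Y\mid (X,Z)\sim\kappa(\cdot\mid Z),
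\end{equation}
where $e$ is independent of $X$, the encoder $f$ is measurable, and the decoder $\kappa$ is a Markov kernel. The idea is as follows. Whatever the decoder, the law of $Y$ is an entire function of the mean of $Z$, of order at most two. A change of coordinates between two models must therefore carry one such function into another. This change is known at first only on a real set of positive measure. For a generic decoder we show that it extends to an entire map, and that the growth restriction forces this map to be affine.

\paragraph{Our contribution} has three parts. Throughout, $f(X)$ has a density, and competing models have the form (\ref{model}) with a predictor that has dimension at most $q$ or has a density.
(i) If the response can take $q+2$ values, a small random perturbation of any decoder almost surely makes $f(X)$ an affine function of every competing predictor, and we describe all the competing models (Theorem \ref{thm:generic}). With at most $q+1$ values, no decoder has this property (Theorem \ref{thm:threshold}). So $q+2$ is the exact number of classes needed to identify a $q$-dimensional representation.
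(ii) Affine identifiability also holds when the true decoder is a ReLU StoNet with scalar response, of any depth and widths, under an explicit condition that almost all weights satisfy (Theorem \ref{thm:relu}).
(iii) In both cases $f(X)$ generates the central $\sigma$-field (Proposition \ref{prop:sdr}), and tight sequences of $q$-dimensional predictors with vanishing error recover $f$ up to affine maps (Theorem \ref{thm:stable}). For classification with a bounded sieve of encoders of small entropy, this gives consistency of maximum likelihood over all decoders (Theorem \ref{thm:mle}).

\paragraph{Other related works.}
The closest results concern identifiable latent variable models. Khemakhem et al.\ \cite{Khe20} identify latent variables whose law given a covariate is an exponential family. Their decoders, true and competing, are injective maps followed by additive noise of known law. Kivva et al.\ \cite{Kiv22} dispense with the covariate for piecewise affine, weakly injective decoders. H\"alv\"a et al.\ \cite{Hal21} allow unknown additive noise by exploiting dependence between observations. In these results the observation has at least the dimension of the latent variable.

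For discrete observations, Xi and Bloem-Reddy \cite{Xi23} consider identifiability unlikely within their framework, and Lopez et al.\ \cite{Lop24} conjecture that it fails in their model for every observation law with fixed finite support. Theorem \ref{thm:generic} is a positive result for a single categorical observation. It does not contradict these statements, since it uses a continuum of inputs and identifies the conditional mean of the latent variable.

In supervised learning, Roeder et al.\ \cite{Roe21} prove linear identifiability of a representation that enters a softmax linearly. Nelson et al.\ \cite{Nel26} allow a nonlinear head and obtain approximate identifiability, with an error governed by its bi-Lipschitz constant. Results on the weights of deterministic networks, such as \cite{Gri26}, compare networks within a parametric family. To our knowledge, no earlier result gives exact affine identifiability against arbitrary stochastic decoders.

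Several ideas in our proofs have precedents. Random perturbation with a dimension count is the method of \cite{SYC91}. That Gaussian growth forces a change of variables to be affine is familiar for composition operators on Fock space \cite{CMS03}. There the change of variables is assumed entire and acts on the whole function space, whereas we have only $q+1$ functions and must first construct the extension. Lemma \ref{lem:words} adapts a standard independence argument for iterated integrals \cite{Den11}.

\section{Identifiability of the Sufficient Predictor}\label{sec:ident}

This section defines the property we need from a decoder, establishes it for two families of decoders, and draws the consequences for SDR. Proofs of the theorems are in the supplementary material.

\subsection{The Model}

Let the response space $\cY$ be a closed subset of a Euclidean space; it is finite in classification problems. A \emph{decoder on $\R^q$} is a Markov kernel from $\R^q$ to $\cY$. Write $\phi$ for the standard Gaussian density in any dimension, $\Phi$ for the standard normal distribution function, and
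\[
P^\kappa_\mu=\int\kappa(\cdot\mid z)\,\phi(z-\mu)\,dz .
\]
Model (\ref{model}) says that $Y\mid X\sim P^\kappa_{f(X)}$. Any nonsingular noise covariance that does not depend on $X$, known or not, reduces to the identity by a linear change of coordinates. Densities are always with respect to Lebesgue measure.

\begin{definition}\label{def:rigid}
A decoder $\kappa$ on $\R^q$ is \emph{rigid} if the following holds. Let $\kappa'$ be any decoder on any $\R^r$, and let $(U,V)$ be a random vector in $\R^q\times\R^r$ such that
(i) $U$ has a density;
(ii) $r\le q$, or $V$ has a density;
(iii) $P^\kappa_U=P^{\kappa'}_V$ almost surely.
Then $U=AV+c$ almost surely, for some $A\in\R^{q\times r}$ and $c\in\R^q$.
\end{definition}

In applications, $U=f(X)$ is the true predictor and $V=f'(X)$ is a competing one. Condition (i) says that no coordinate of $U$ is redundant. It allows $U$ to be confined to an arbitrarily small set of positive measure. It also forces $A$ to have rank $q$, so that $r\ge q$. No continuity is required of either encoder, and nothing is required of $\kappa'$.

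\subsection{Generic Decoders and the Number of Classes}

Suppose that $\cY$ has at least $q+2$ points. Fix linearly independent probability measures $\pi_0,\dots,\pi_{q+1}$ on $\cY$, for example distinct point masses. Fix weights $\lambda_\omega>0$, $\omega\in\mathbb{Q}^q$, with
\[
\sum_\omega\lambda_\omega\le\frac1{q+1},\qquad
\log(1/\lambda_m)=o(\|m\|^2)\ \text{ as }\|m\|\to\infty\text{ in }\mathbb{Z}^q .
\]
Let the coefficients $\gamma_{j,\omega}$ be independent and uniform on the complex unit disc, and set
\[
R_j(z)=\sum_{\omega\in\mathbb{Q}^q}\lambda_\omega\Re\big(\gamma_{j,\omega}e^{i\omega\cdot z}\big),\qquad j=1,\dots,q+1 .
\]
Given a decoder $\kappa_0$ on $\R^q$ and $\delta\in(0,1]$, define
\begin{equation}\label{perturb}
\kappa(\cdot\mid z)=(1-\delta)\kappa_0(\cdot\mid z)+\frac{\delta}{q+2}\Big[\sum_{j=0}^{q+1}\pi_j+\sum_{j=1}^{q+1}R_j(z)(\pi_j-\pi_0)\Big].
\end{equation}
Since $|R_j|\le 1/(q+1)$, this is a decoder. At every $z$ it is within $\delta$ of $\kappa_0$ in total variation. The weights may decay exponentially, so the perturbation can be real analytic.

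\begin{theorem}\label{thm:generic}
Suppose that $\cY$ has at least $q+2$ points. For every $\kappa_0$ and every $\delta\in(0,1]$, the following holds with probability one. The decoder (\ref{perturb}) is rigid, and in the situation of Definition \ref{def:rigid} we also have $\|A\|_{\rm op}\le1$ and
\begin{equation}\label{allrivals}
\kappa'(\cdot\mid z)=\E_\xi\,\kappa(\cdot\mid Az+c+\xi)\quad\text{for almost every }z,\qquad \xi\sim N(0,I_q-AA^T).
\end{equation}
\end{theorem}

The exceptional event does not depend on the encoder, the law of $X$ or the competing model. Conversely, (\ref{allrivals}) implies $P^{\kappa'}_\nu=P^\kappa_{A\nu+c}$ for all $\nu$, so the description is complete. A competing model must map its hidden layer affinely to the true one, add the missing noise and apply the true decoder.

The next theorem shows that the bound on the number of classes is sharp.

\begin{theorem}\label{thm:threshold}
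Suppose that $\cY$ has at most $q+1$ points. For every decoder $\kappa$ on $\R^q$ and every $U$ with a density, there are $r\le q$, a decoder $\kappa'$ on $\R^r$ and a function $V$ of $U$ such that $P^\kappa_U=P^{\kappa'}_V$, while $U$ is not almost surely an affine function of $V$. In particular, no decoder on $\R^q$ is rigid.
\end{theorem}

Splitting a class at random does not restore rigidity. Hence non-rigid decoders exist for every number of classes, and some genericity is necessary in Theorem \ref{thm:generic}.

\begin{remark}
The Gaussian law of the noise matters. Suppose that $e$ has independent standard Laplace coordinates, and that the class probabilities $\kappa_y(z)$ are positive with bounded derivatives of all orders. Put $F_y(\mu)=\E\kappa_y(\mu+e)$. Convolution with the law of $e$ is inverted by $\mathcal L=\prod_j(1-\partial_j^2)$. Let $g={\rm id}+\epsilon v$, where $v$ is any smooth vector field with compact support. For small $\epsilon$, the functions $\kappa_y+\mathcal L(F_y\circ g-F_y)$ are positive and sum to one. With this decoder, the encoder $g^{-1}\circ f$ reproduces the law of $Y$ given $X$ exactly.
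\end{remark}

\subsection{The ReLU StoNet as a Decoder}

A statement about random perturbations need not apply to a given parametric family, so we treat the StoNet of \cite{LSL22} separately. Let $\Psi$ be the coordinatewise ReLU, let $h\ge1$, and consider the decoder
\begin{equation}\label{stonet}
\begin{split}
Y_1&=z,\\
Y_i&=b_i+w_i\Psi(Y_{i-1})+e_i,\qquad i=2,\dots,h,\\
Y&=b_{h+1}+w_{h+1}\Psi(Y_h)+e_{h+1}.
\end{split}
\end{equation}
Here $Y_i\in\R^{d_i}$, $d_1=q$, the response $Y$ is scalar, and the $e_i\sim N(0,\sigma_i^2I)$ are independent with $\sigma_i>0$. We put $\sigma_1=1$. When $f$ is affine, (\ref{model}) and (\ref{stonet}) together form the regression StoNet of \cite{LSL22}, with its first layer rescaled.

An \emph{activation pattern} $S=(S_1,\dots,S_h)$ lists a set of active units in each hidden layer. If $D_i$ is the diagonal projection onto $S_i$, replacing $\Psi$ by $D_i$ in layer $i$ gives a linear network. Its output variance given $X$ is
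\begin{equation}\label{variance}
s_S^2=\sigma_{h+1}^2+\sum_{i=1}^h\sigma_i^2\,\|w_{h+1}D_h\cdots w_{i+1}D_i\|^2 .
\end{equation}
Let $S^0,S^1,\dots,S^q$ be the patterns in which all units of layers $2,\dots,h$ are active and the active set in the first layer is $\emptyset,\{1\},\dots,\{q\}$, respectively.

\begin{assumption}\label{ass:var}
For each $j\in\{0,\dots,q\}$ and each pattern $S\ne S^j$, we have $s_S^2\neq s_{S^j}^2$.
\end{assumption}

This condition involves neither the biases nor any ordering of the widths.

\begin{theorem}\label{thm:relu}
Under Assumption \ref{ass:var}, the decoder (\ref{stonet}) is rigid. For any depth, widths and positive noise levels, Assumption \ref{ass:var} holds for all weights outside the zero set of a nonzero polynomial.
\end{theorem}

Thus one real response can identify a predictor of any dimension. For $h=1$ the response is a linear regression on $\Psi(Z)$, and it suffices that the squared regression coefficients have distinct subset sums. Without the hidden noise, the law of $Y$ given $X$ would depend on $f(X)$ only through the single number $w_2\Psi(f(X))$.

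\subsection{Nonlinear Sufficient Dimension Reduction via a Rigid Decoder}

\begin{assumption}\label{ass:model}
The data follow (\ref{model}), the decoder $\kappa$ is rigid, and $f(X)$ has a density on $\R^q$.
\end{assumption}

\begin{proposition}\label{prop:sdr}
Suppose Assumption \ref{ass:model} holds. Then $f(X)$ generates the central $\sigma$-field, up to null sets. Moreover, let $(f',\kappa')$ be a model of the form (\ref{model}), of dimension $r$, with the same law of $Y$ given $X$. Then $r\ge q$. If $r=q$, or if $f'(X)$ has a density, then $f(X)=Af'(X)+c$ almost surely.
\end{proposition}

\begin{proof}
The claims about $(f',\kappa')$ restate Definition \ref{def:rigid}. Put $U=f(X)$ and $W=P^\kappa_U$. Since $W$ is the conditional law of $Y$ given $X$, it is measurable with respect to every sufficient $\sigma$-field, up to null sets. It remains to show that $U$ is a function of $W$. Let $V$ be a copy of $U$ that is conditionally independent of $U$ given $W$ and has the same conditional law. Then $P^\kappa_V=W=P^\kappa_U$, so $U=AV+c$ by rigidity. Given $W$, the vector $U$ is both independent of $V$ and a function of $V$. It is therefore constant given $W$.
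\end{proof}

The proposition gives the dimension $q$ a meaning among merely measurable encoders. It also shows that if a competing predictor is too large but has a density, the reduction that remains is linear. This supports, for the mean of a stochastic layer, the suggestion in \cite[Section 5]{LSL22} to remove over-sufficiency by a subsequent linear SDR step.

\begin{remark}
For the decoders of Theorem \ref{thm:generic}, a standard penalty leaves only an orthogonal ambiguity. Among the competing models above with $r=q$ or with a density, $\|A\|_{\rm op}\le1$ gives $\operatorname{tr}\operatorname{Cov}f(X)\le\operatorname{tr}\operatorname{Cov}f'(X)$. The covariance of $f'(X)$ is nonsingular, so equality of finite traces forces $r=q$ and $A^TA=I$. Hence, if $\E\|f(X)\|^2<\infty$, the minimizers of the information bottleneck penalty $\frac12\E\|f'(X)\|^2$ \cite{Ale17} among these models are the orthogonal transforms of $f(X)-\E f(X)$.
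\end{remark}

\section{Estimation with an Unrestricted Decoder}\label{sec:est}

\subsection{Stability}

A fitted model matches the conditional law only approximately. We measure the error of an encoder $f'$ by
\[
\Delta(f')=\inf_{A,c}\E\min\{1,\|f(X)-Af'(X)-c\|\}.
\]

\begin{theorem}\label{thm:stable}
Suppose Assumption \ref{ass:model} holds. Let $(f_n,\kappa_n)$ be models of a fixed dimension $r\le q$ such that the sequence $f_n(X)$ is tight and
\[
\E\big\|P^{\kappa_n}_{f_n(X)}-P^\kappa_{f(X)}\big\|_{\rm TV}\to0 .
\]
Then $r=q$, and every subsequence has a further subsequence along which $Af_n(X)+c\to f(X)$ in probability, for some invertible $A$ and some $c$. In particular, $\Delta(f_n)\to0$.
\end{theorem}

Tightness follows from a bound on $\E\|f_n(X)\|^2$. The theorem places no limit on the size or smoothness of the networks that represent $f_n$ and $\kappa_n$.

\subsection{Convergence of the Maximum Likelihood Estimator}

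\begin{assumption}\label{ass:sieve}
(i) $\cY$ is finite;
(ii) $f$ and all members of the encoder classes $\mathcal F_n$ take values in one fixed ball of $\R^q$;
(iii) $\inf_{g\in\mathcal F_n}\E\|g(X)-f(X)\|\to0$;
(iv) for each $\epsilon>0$, the logarithm of the $\epsilon$-covering number of $\mathcal F_n$ in the supremum norm is $o(n)$.
\end{assumption}

When $X$ and $f$ are bounded, conditions (ii)--(iv) hold for neural networks with clipped outputs whose size and weights grow slowly enough. Given independent observations $(X^{(i)},Y^{(i)})$, $i\le n$, let $(\hat f_n,\hat\kappa_n)$ be a measurable estimator that maximizes
\[
\frac1n\sum_{i=1}^n\log P^{\kappa'}_{g(X^{(i)})}(\{Y^{(i)}\})
\]
to within $o(1)$, over $g\in\mathcal F_n$ and over all decoders $\kappa'$ on $\R^q$.

\begin{theorem}\label{thm:mle}
Suppose Assumptions \ref{ass:model} and \ref{ass:sieve} hold. Then $\Delta(\hat f_n)\to0$ in probability, where the expectation in $\Delta$ is taken over a new input $X$.
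\end{theorem}

\section{Conclusion}

We have shown that a Gaussian hidden layer determines a nonlinear sufficient predictor with a density up to an affine map, among predictors of no larger dimension. This holds for generic decoders with at least $q+2$ response values and for almost all ReLU StoNet decoders with a scalar response. The fitted decoder can be arbitrarily expressive, so the identifiability comes from the noise.

The results have limits. The model must be correctly specified, and its noise must have a fixed nonsingular covariance. We do not cover input-dependent covariances or the vanishing-noise regime of \cite{LSL22}. We also do not cover competing predictors of dimension above $q$ that have no density. Theorem \ref{thm:generic} applies to tanh and softmax networks only after perturbation. Finally, we prove no rate of convergence. The argument rests on analytic continuation, and we expect the rates over all decoders to be slow.

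\appendix
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\bigskip
\noindent{\large\bf Supplementary Material}
\medskip

Section \ref{S1} proves Theorems \ref{thm:generic} and \ref{thm:threshold}, Section \ref{S2} proves Theorem \ref{thm:relu}, and Section \ref{S3} proves Theorems \ref{thm:stable} and \ref{thm:mle}. Besides textbook facts, we use two classical results.

\begin{itemize}
\item \emph{Rad\'o's theorem} \cite[Section 15.1]{Rud80}. A continuous function on $\C^r$ that is holomorphic outside its zero set is entire.
\item \emph{The Edrei--Fuchs theorem} \cite{EF64}. If $\rho$ is meromorphic on $\C$ of positive order and $g$ is entire and not a polynomial, then $\rho\circ g$ has infinite order.
\end{itemize}

We often use the identity theorem in the following form: a holomorphic function on a connected open subset of $\C^r$ that vanishes on a subset of $\R^r$ of positive measure vanishes identically.

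For complex vectors, $\mu\cdot\mu'=\sum_j\mu_j\mu_j'$ is the bilinear product and $\|\mu\|$ is the Euclidean norm. If $\mu=a+ib$ with $a,b$ real, then $|\phi(z-\mu)|=e^{\|b\|^2/2}\phi(z-a)$. Hence, for every decoder $\kappa$ and every bounded measurable $T$ on $\cY$, the function $F(\mu)=\int T\,dP^\kappa_\mu$ extends to an entire function with
\begin{equation}\label{upper}
\|F(a+ib)\|\le Ce^{\|b\|^2/2},\qquad \|DF(a+ib)\|\le C(1+\|b\|)e^{\|b\|^2/2}.
\end{equation}
Here $C$ depends only on $\sup\|T\|$ and the dimensions. Below, the value of $C$ may change from line to line.

\section{Proofs of Theorem \ref{thm:generic} and Theorem \ref{thm:threshold}}\label{S1}

\subsection{A Continuation Lemma}

The main step is deterministic.

\begin{lemma}\label{lem:cont}
Let $F:\C^q\to\C^N$ and $G:\C^r\to\C^N$ be entire, with $\|F(\mu)\|\le Ce^{\|\mu\|^2}$ and $\|G(\nu)\|\le Ce^{\|\nu\|^2}$. Suppose that
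\begin{itemize}
\item[(a)] $\|\Im\mu\|^2\le\frac14\|\Re\mu\|^2+C(1+\log^+\|F(\mu)\|)$ for all $\mu\in\C^q$;
\item[(b)] $F^{-1}(F(\mu))=\{\mu\}$ for almost every $\mu\in\C^q$.
\end{itemize}
Call $g$ a \emph{local solution} if it is a holomorphic map from an open ball of $\C^r$ to $\C^q$, satisfies $F\circ g=G$, and has rank $q$ at some point. Then all local solutions are restrictions of a single affine map.
\end{lemma}

\begin{proof}
Assume that a local solution exists. By (b) and the constant rank theorem, $F$ has rank $q$ somewhere. Choose $q$ components $F_I$ of $F$ such that $J=\det DF_I\not\equiv0$. Cauchy's estimates give $|J(\mu)|\le C_1e^{C_1\|\mu\|^2}$ for some $C_1>0$.

\emph{Step 1: the local solutions fit together.} A local solution is a submersion outside a proper analytic subset of its ball, so it pulls null sets back to null sets. By (b), two local solutions agree almost everywhere on their common domain, and hence everywhere on it. They therefore define one holomorphic map $g$ on the union $\Omega$ of their balls. Also $J\circ g\not\equiv0$.

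\emph{Step 2: $g$ has an entire extension.} For $1\le j\le q$ and integers $k\ge0$, define
\[
u_{j,k}=g_j^k\,J(g)\exp(-2C_1\,g\cdot g)\ \text{ on }\Omega,\qquad u_{j,k}=0\ \text{ outside }\Omega .
\]
We claim that $u_{j,k}$ is continuous. Let $\nu_n\in\Omega$ tend to $\nu_*\in\partial\Omega$, and put $\mu_n=g(\nu_n)$. We must show that $u_{j,k}(\nu_n)\to0$. By passing to subsequences, it suffices to treat two cases.

Suppose first that $\|\mu_n\|\to\infty$. The values $F(\mu_n)=G(\nu_n)$ are bounded, so (a) gives $\|\Im\mu_n\|^2\le\frac14\|\Re\mu_n\|^2+C$. It follows that
\[
\Re(\mu_n\cdot\mu_n)=\|\Re\mu_n\|^2-\|\Im\mu_n\|^2\ge\tfrac35\|\mu_n\|^2-C .
\]
Thus $|u_{j,k}(\nu_n)|\le C\|\mu_n\|^ke^{-C_1\|\mu_n\|^2/5}\to0$.

Suppose next that $\mu_n\to\mu_*$. It is enough to show that $J(\mu_*)=0$. Otherwise $F_I$ maps a neighborhood $B$ of $\mu_*$ biholomorphically onto a neighborhood of $F_I(\mu_*)=G_I(\nu_*)$. Then $\tilde g=(F_I|_B)^{-1}\circ G_I$ is defined on a ball around $\nu_*$, and it equals $g$ near $\nu_n$ for large $n$. By the identity theorem, $\tilde g$ is a local solution. This gives $\nu_*\in\Omega$, which is impossible because $\Omega$ is open. The claim is proved.

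By Rad\'o's theorem, every $u_{j,k}$ is entire. The function $u=u_{j,0}$ does not depend on $j$ and is not identically zero, and
\[
u_{j,1}^k=u^{k-1}u_{j,k}\qquad\text{for all }k\ge1 .
\]
The ring of holomorphic germs at any point has unique factorization. For each prime of this ring, the identity gives $k\operatorname{ord}(u_{j,1})\ge(k-1)\operatorname{ord}(u)$. Letting $k\to\infty$, we see that $u$ divides $u_{j,1}$. So $H_j=u_{j,1}/u$ is entire. The map $H=(H_1,\dots,H_q)$ equals $g$ on $\Omega$, and $F\circ H=G$ on $\C^r$.

\emph{Step 3: $H$ is affine.} Condition (a) and the growth bound on $G$ give
\[
\|\Im H(\nu)\|^2-\tfrac14\|\Re H(\nu)\|^2\le C(1+\|\nu\|^2).
\]
Now use the identity
\[
\|H\|^2=\tfrac83\big(\|\Im H\|^2-\tfrac14\|\Re H\|^2\big)+\tfrac53\Re(H\cdot H).
\]
The function $\Re(H\cdot H)$ is harmonic, so its mean over the sphere $\|\nu\|=L$ does not depend on $L$. The mean of $\|H\|^2$ over this sphere is therefore $O(L^2)$ as $L\to\infty$. Distinct monomials are orthogonal on the sphere, so all Taylor coefficients of $H$ of degree at least two vanish.
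\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}

The signed measures $\pi_k-\pi_0$, $1\le k\le q+1$, are linearly independent. We can thus choose bounded real functions $T_1,\dots,T_{q+1}$ on $\cY$ with $\frac{\delta}{q+2}\int T_j\,d(\pi_k-\pi_0)=1\{j=k\}$. For the decoder (\ref{perturb}), let $F_j(\mu)=\int T_j\,dP^\kappa_\mu$. Then
\begin{equation}\label{series}
F_j(\mu)=F_j^0(\mu)+\frac12\sum_{\omega}\lambda_\omega e^{-\|\omega\|^2/2}\big(\gamma_{j,\omega}e^{i\omega\cdot\mu}+\bar\gamma_{j,\omega}e^{-i\omega\cdot\mu}\big),
\end{equation}
where $F^0_j$ is not random. The $q+1$ components of $F$ are independent, and (\ref{upper}) holds with a nonrandom constant. The next two lemmas verify the hypotheses of Lemma \ref{lem:cont}. Both use that $F$ has more than $q$ components.

\begin{lemma}\label{lem:growth}
Almost surely, for every $\eta\in(0,1/2)$ there is $L_\eta$ such that
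\[
\|F(a+ib)\|\ge e^{(1/2-\eta)\|b\|^2}\qquad\text{whenever }\|b\|\ge L_\eta\text{ and }\|a\|\le2\|b\| .
\]
\end{lemma}

\begin{proof}
It suffices to treat a fixed rational $\eta$. Let
\[
\mathcal D_n=\{a+ib:\ n\le\|b\|\le n+1,\ \|a\|\le2\|b\|\},\qquad t_n=e^{(1/2-\eta)(n+1)^2}.
\]
Fix $\mu=a+ib\in\mathcal D_n$, and choose $m\in\mathbb Z^q$ with $\|m+b\|\le\sqrt q/2$. Conditionally on the other coefficients, (\ref{series}) is a constant plus $\alpha\gamma_{j,m}+\beta\bar\gamma_{j,m}$. For large $n$, uniformly over $\mathcal D_n$,
\[
|\alpha|=\tfrac12\lambda_me^{\|b\|^2/2-\|m+b\|^2/2}\ge e^{n^2/2-o(n^2)},\qquad
|\beta|=e^{2m\cdot b}|\alpha|\le|\alpha|/2 .
\]
The real-linear map $\gamma\mapsto\alpha\gamma+\beta\bar\gamma$ has determinant $|\alpha|^2-|\beta|^2\ge\frac34|\alpha|^2$. So $\Pr(|F_j(\mu)|\le2t_n)\le Ct_n^2/|\alpha|^2$, and independence gives
\[
\Pr(\|F(\mu)\|\le2t_n)\le\exp\{-2(q+1)\eta n^2+o(n^2)\}.
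\]

By (\ref{upper}), $F$ has Lipschitz constant $M_n=C(n+2)e^{(n+1)^2/2}$ on the convex set $\|\Im\mu\|\le n+1$. The set $\mathcal D_n$ contains a $(t_n/M_n)$-net with at most $\exp\{2q\eta n^2+o(n^2)\}$ points. If $\|F\|\le t_n$ somewhere in $\mathcal D_n$, then $\|F\|\le2t_n$ at a point of the net. This has probability at most $\exp\{-2\eta n^2+o(n^2)\}$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{lemma}\label{lem:inj}
Almost surely, $F^{-1}(F(\mu))=\{\mu\}$ for almost every $\mu\in\C^q$.
\end{lemma}

\begin{proof}
The set of pairs $(\gamma,\mu)$ for which the fiber through $\mu$ has a second point is $\sigma$-compact, hence measurable. By Fubini's theorem, it suffices to fix $\mu\notin\R^q$ and show that its fiber is almost surely $\{\mu\}$. Write $\chi_\mu(\omega)=e^{i\omega\cdot\mu}$. Distinct points of $\C^q$ give distinct characters of the group $\mathbb Q^q$, and distinct characters are linearly independent.

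Fix $\mu'\notin\{\mu,\bar\mu\}$. By (\ref{series}), $F_j(\mu')-F_j(\mu)$ is a constant plus a real-linear function of $(\gamma_{j,\omega})_\omega$. We claim that this function maps the finitely supported sequences onto $\C$. Otherwise there is $\zeta\ne0$ such that $\zeta(v(\mu')-v(\mu))$ is real for every real trigonometric polynomial $v$ with rational frequencies. Since $\overline{v(\mu)}=v(\bar\mu)$, taking complex linear combinations gives
\[
\zeta(\chi_{\mu'}-\chi_\mu)=\bar\zeta(\chi_{\bar\mu'}-\chi_{\bar\mu}).
\]
This is impossible, because $\mu$ differs from $\mu'$, $\bar\mu'$ and $\bar\mu$.

Hence the linear function has a nonzero $2\times2$ minor, which involves at most two of the $\gamma_{j,\omega}$. This minor stays away from zero on a closed ball $B$ around $\mu'$. Conditioning on the remaining coefficients shows that $F_j(\mu'')-F_j(\mu)$ has a density bounded uniformly in $\mu''\in B$. By independence over $j$,
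\[
\Pr(\|F(\mu'')-F(\mu)\|\le\epsilon)\le C\epsilon^{2(q+1)},\qquad\mu''\in B .
\]
On $B$, the map $F$ is Lipschitz with a nonrandom constant, and $B$ has an $\epsilon$-net of size $O(\epsilon^{-2q})$. So the fiber meets $B$ with probability $O(\epsilon^2)$ for every $\epsilon$, that is, with probability zero. Countably many such balls cover $\C^q\setminus\{\mu,\bar\mu\}$.

Finally, since $\chi_{\bar\mu}\ne\chi_\mu$, the difference $F_1(\bar\mu)-F_1(\mu)$ is a constant plus a nonzero real-linear function of the coefficients. It vanishes with probability zero.
\end{proof}

We now prove the theorem. Fix coefficients for which both lemmas hold. Lemma \ref{lem:growth} with $\eta=1/4$ gives
\[
\|b\|^2\le\tfrac14\|a\|^2+L_{1/4}^2+4\log^+\|F(a+ib)\|\qquad\text{for all }a,b,
\]
so $F$ satisfies the hypotheses of Lemma \ref{lem:cont}. Let $\kappa'$, $U$ and $V$ be as in Definition \ref{def:rigid}, and put $G_j(\nu)=\int T_j\,dP^{\kappa'}_\nu$. Then $G$ satisfies (\ref{upper}), and $F(U)=G(V)$ almost surely. Let $F_I$ and $J$ be as in the proof of Lemma \ref{lem:cont}. The real zeros of $J$ form a null set, so $J(U)\ne0$ almost surely.

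\emph{$V$ has a density.} This needs proof only if $r\le q$. On $\R^q$, the map $F_I$ is a local diffeomorphism outside the zeros of $J$, so $F_I(U)=G_I(V)$ has a density. The Lipschitz map $G_I$ sends null subsets of $\R^r$ to null subsets of $\R^q$. Hence $V$ gives no mass to null sets.

\emph{Rigidity.} Consider pairs of balls $B\subset\C^q$ and $O\subset\C^r$, with rational real centers and rational radii, such that $F_I$ is biholomorphic on $B$ and $G_I(O)\subset F_I(B)$. Almost surely $(U,V)\in B\times O$ for one of these countably many pairs. On that event $U=g(V)$, where $g=(F_I|_B)^{-1}\circ G_I$.

Take a pair for which the event has positive probability. Then $g$ is real and $F\circ g=G$ on a subset of $O\cap\R^r$ of positive measure. So $g$ is real on $O\cap\R^r$, and $F\circ g=G$ on $O$. Since $U$ has a density, $g(O\cap\R^r)$ has positive measure. By Sard's theorem, $g$ has rank $q$ somewhere. Thus $g$ is a local solution. By Lemma \ref{lem:cont}, all these maps $g$ are restrictions of one affine map $\nu\mapsto A\nu+c$, whose coefficients are real. Therefore $U=AV+c$ almost surely.

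\emph{The bound on $A$.} We have $F(A\nu+c)=G(\nu)$ on $\C^r$. Let $v\in\R^r$ with $Av\ne0$. For large real $s$, Lemma \ref{lem:growth} and (\ref{upper}) give
\[
e^{(1/2-\eta)s^2\|Av\|^2}\le\|F(c+isAv)\|=\|G(isv)\|\le Ce^{s^2\|v\|^2/2}.
\]
Letting $s\to\infty$ and then $\eta\to0$ yields $\|Av\|\le\|v\|$.

\emph{The competing decoder.} Let $\kappa''$ be the decoder on the right of (\ref{allrivals}). Then $P^{\kappa''}_\nu=P^\kappa_{A\nu+c}$ for all real $\nu$. This equals $P^{\kappa'}_\nu$ on a set of $\nu$ of positive measure, and hence for all $\nu$ by analyticity. Gaussian convolution is injective on bounded functions, so $\kappa'(E\mid\cdot)=\kappa''(E\mid\cdot)$ almost everywhere for each Borel set $E$. Letting $E$ range over a countable generating algebra proves (\ref{allrivals}). \qed

\subsection{Proof of Theorem \ref{thm:threshold}}

A class has positive $P^\kappa_\mu$-probability either for all real $\mu$ or for none. Label the classes of the first kind $1,\dots,K$, where $K\le q+1$. If $K=1$, a constant $V$ works. Otherwise put $r=K-1$ and
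\[
p_j=P^\kappa_U(\{j\})/P^\kappa_U(\{j,\dots,K\})\in(0,1),\qquad j=1,\dots,r .
\]
Let $\kappa'$ return the first $j$ with $z_j>0$, and return $K$ if there is none. With $V_j=\Phi^{-1}(p_j)$ we get $P^{\kappa'}_V=P^\kappa_U$.

Let $\tilde\kappa$ apply the same rule after adding an independent random sign $\pm1$ to each $z_j$. Put $\Lambda(x)=\{\Phi(x-1)+\Phi(x+1)\}/2$ and $\tilde V_j=\Lambda^{-1}(p_j)$. Then $P^{\tilde\kappa}_{\tilde V}=P^\kappa_U$ as well.

Suppose that $U$ is almost surely affine in $V$ and also in $\tilde V$. Since $U$ has a density, $r=q$ and both affine maps are invertible. So $V$ has a density, and $\tilde V_1=\Lambda^{-1}(\Phi(V_1))$ is almost surely affine in $V$. By real analyticity, $\Lambda^{-1}\circ\Phi$ is affine on $\R$. Then $\Lambda$ is a normal distribution function. This is false, because its characteristic function $e^{-t^2/2}\cos t$ has zeros. Hence one of the two models has the required property. \qed

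\section{Proof of Theorem \ref{thm:relu}}\label{S2}

The plan is to show that each coordinate $\mu_j$, and also a rapidly growing function of $\mu_j$, is a rational function of the moments of $P^\kappa_\mu$. We first prove a lemma that separates the activation patterns.

\subsection{An Independence Lemma}

Let $\K$ be a field of characteristic zero. Let $\mathcal E\subset\K[[t]]$ be the group of formal series $\exp(\alpha t^2+\beta t)$ with $\alpha,\beta\in\K$. Call such a series a \emph{letter} if $\alpha\ne0$. For words $w$ in these letters, define $I_\emptyset=1$ and $I_{\ell w}=\int_0^t\ell\,I_w$, where $\ell$ is a letter. Let $\mathcal A$ be the $\K$-span of all the $I_w$.

\begin{lemma}\label{lem:words}
If a finite sum $\sum_{E\in\mathcal E}E\,u_E$ with $u_E\in\mathcal A$ is zero, then every $u_E$ is zero.
\end{lemma}

\begin{proof}
We work in the field of formal Laurent series, whose elements with zero derivative form $\K$. Let $\mathcal R$ be the $\K(t)$-span of $\mathcal E$. It is a ring closed under differentiation. Let $\mathbb L$ be its field of fractions.

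If $u\in\K(t)$ is nonzero and $E=\exp(\alpha t^2+\beta t)\ne1$, then $(uE)'=\{u'+(2\alpha t+\beta)u\}E$ is nonzero, because $u'/u$ vanishes at infinity. This has two consequences. First, $\mathcal E$ is linearly independent over $\K(t)$: divide a shortest relation by one of its terms and differentiate to obtain a shorter one. Second, a nonzero ideal of $\mathcal R$ that is closed under differentiation contains $1$: apply the same operation to a nonzero element with the fewest terms.

We claim that no nontrivial combination $\sum_\ell k_\ell\ell$ of letters, with $k_\ell\in\K$, is the derivative of some $g\in\mathbb L$. Suppose it is. The ideal $\{d\in\mathcal R:dg\in\mathcal R\}$ is nonzero, and it is closed under differentiation since $d'g=(dg)'-dg'$. So $g\in\mathcal R$. Comparing the coefficients of a letter $\ell=\exp(\alpha t^2+\beta t)$ gives $u'+(2\alpha t+\beta)u=k_\ell$ for some $u\in\K(t)$. A pole of $u$ would give a pole of the left side, so $u$ is a polynomial. Since $\alpha\ne0$, comparing degrees gives $u=0$ and $k_\ell=0$. This proves the claim.

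Next we show that the $I_w$ are linearly independent over $\mathbb L$. Otherwise choose a nontrivial relation $\sum_wc_wI_w=0$ whose greatest word length $n$ is minimal and which, subject to this, has the fewest words of length $n$. Then $n\ge1$, and we may assume that $c_{\ell_0w_0}=1$ for some word $\ell_0w_0$ of length $n$. Differentiation gives
\[
\sum_w\Big(c_w'+\sum_\ell c_{\ell w}\,\ell\Big)I_w=0 .
\]
This relation has fewer words of length $n$ and no longer words, so all its coefficients vanish. Hence $c_w\in\K$ for words of length $n$, and $c_{w_0}'=-\sum_\ell c_{\ell w_0}\ell$. This contradicts the claim.

Finally, write $u_E=\sum_wk_{E,w}I_w$ with $k_{E,w}\in\K$. The hypothesis gives $\sum_Ek_{E,w}E=0$ for each $w$, so all $k_{E,w}$ vanish.
\end{proof}

\subsection{The Field Generated by the Moments}

Let $\kappa$ be the decoder (\ref{stonet}). The moments $m_k(\mu)=\int y^k\,dP^\kappa_\mu$ are entire functions of $\mu$. Let $\mathbb F=\C(m_1,m_2,\dots)$, a subfield of the field of meromorphic functions on $\C^q$.

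\begin{lemma}\label{lem:field}
Suppose Assumption \ref{ass:var} holds. For each $j\in\{1,\dots,q\}$ there is a meromorphic function $\rho_j$ on $\C$, of order at least two and without real poles, such that $\mu_j\in\mathbb F$ and $\rho_j(\mu_j)\in\mathbb F$.
\end{lemma}

\begin{proof}
\emph{Step 1: decomposition by patterns.} Fix a pattern $S$, and drive the corresponding linear network with the same noise as the StoNet, starting from $Y_1=\mu+e$. Its hidden variables are jointly Gaussian, with a mean affine in $\mu$ and a constant covariance. This covariance is nonsingular, because every unit has its own noise. The output has an affine mean $a_S(\mu)$ and variance $s_S^2$.

By induction on the layers, the StoNet has pattern $S$ exactly when the hidden variables of the linear network lie in the orthant specified by $S$. On that event the two outputs agree. Exponential tilting now gives
\begin{equation}\label{mgf}
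\sum_{k\ge0}m_k(\mu)\frac{t^k}{k!}=\sum_S\exp\{s_S^2t^2/2+a_S(\mu)t\}\,Q_S(t,\mu).
\end{equation}
Here $Q_S(t,\mu)$ is the probability of the orthant after the hidden mean is shifted by $t$ times a constant vector, namely the covariance of the hidden variables with the output. In particular, $Q_S(0,\mu)>0$ is the probability of pattern $S$.

\emph{Step 2: $Q_S\in\mathcal A$.} Let $\K$ be an algebraic closure of the field of meromorphic functions on $\C^q$, and read (\ref{mgf}) as an identity in $\K[[t]]$. Consider any orthant probability $Q(t,\mu)$ of a law $N(x(\mu)+tv,\Sigma)$, with $x$ affine, $v$ constant and $\Sigma$ nonsingular. Then
\[
\partial_tQ=\sum_{k:\,v_k\ne0}\pm\frac{v_k}{\sqrt{2\pi\Sigma_{kk}}}\exp\Big\{-\frac{(x_k(\mu)+tv_k)^2}{2\Sigma_{kk}}\Big\}\,Q^{(k)}(t,\mu),
\]
where $Q^{(k)}$ is the conditional orthant probability of the other coordinates given that coordinate $k$ is zero. Each exponential is an element of $\K$ times a letter. Each $Q^{(k)}$ has the same form as $Q$, in one dimension less. Induction on the dimension gives $Q\in\mathcal A$.

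\emph{Step 3: isolating the patterns $S^j$.} Let $\tau$ be an automorphism of $\K$ that fixes $\mathbb F$ pointwise, acting on series coefficient by coefficient. It preserves $\mathcal E$ and $\mathcal A$. It fixes the left side of (\ref{mgf}) and the numbers $s_S^2$. Subtract from (\ref{mgf}) its image under $\tau$, and apply Lemma \ref{lem:words}.

Let $S=S^j$. By Assumption \ref{ass:var}, only the term of $S$ and its image have an exponent with quadratic part $s_S^2t^2/2$. Since $Q_S\ne0$, these two terms must have the same exponent and cancel. Thus $\tau a_S=a_S$ and $\tau Q_S=Q_S$.

In an algebraically closed field of characteristic zero, every element outside a subfield is moved by some automorphism that fixes the subfield pointwise. Therefore
\[
a_{S^j}\in\mathbb F,\qquad Q_{S^j}(0,\cdot)\in\mathbb F,\qquad j=0,\dots,q .
\]

\emph{Step 4: the two functions.} For $j\ge1$, let $\theta_j$ be the $j$th entry of $w_{h+1}\cdots w_2$. Then $a_{S^j}-a_{S^0}=\theta_j\mu_j$, and $\theta_j^2=s_{S^j}^2-s_{S^0}^2\ne0$. Hence $\mu_j\in\mathbb F$.

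Let $c_j(z)$ be the probability that all units of layers $2,\dots,h$ are active when $\Psi(Y_1)$ is $z$ times the $j$th coordinate vector. If $h=1$, put $c_j=1$. The factors $\Phi(-\mu_k)$, $k\ne j$, cancel in the ratio
\[
\frac{Q_{S^j}(0,\mu)}{Q_{S^0}(0,\mu)}=\rho_j(\mu_j),\qquad
\rho_j(x)=\frac{\int_0^\infty c_j(z)\phi(z-x)\,dz}{c_j(0)\,\Phi(-x)} .
\]
So $\rho_j(\mu_j)\in\mathbb F$, and $\rho_j$ is meromorphic without real poles.

The number $c_j(z)$ is an orthant probability of a Gaussian law with fixed nonsingular covariance and a mean affine in $z$. Hence $c_j(z)\ge C^{-1}e^{-Cz^2}$. For real $x\ge0$ we have $\Phi(-x)\le e^{-x^2/2}$, and therefore
\[
\rho_j(x)\ge C^{-1}\int_0^\infty e^{zx-Cz^2}\,dz\ge\epsilon\,e^{\epsilon x^2}
\]
for some $\epsilon>0$. By Hadamard's factorization and minimum modulus theorems, a meromorphic function of order below two is bounded by $\exp(L^{2-\epsilon'})$, for some $\epsilon'>0$, on a sequence of circles $|x|=L\to\infty$. So $\rho_j$ has order at least two.
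\end{proof}

\subsection{Rigidity and Genericity}

Let $\kappa'$, $U$ and $V$ be as in Definition \ref{def:rigid}. For some real $\nu_0$, the law $P^{\kappa'}_{\nu_0}$ equals one of the laws $P^\kappa_\mu$, so it has all moments. For $\nu=a+ib$, the Cauchy--Schwarz inequality gives
\[
\iint|y|^k\,\kappa'(dy\mid z)\,|\phi(z-\nu)|\,dz\le\Big(\int y^{2k}\,dP^{\kappa'}_{\nu_0}\Big)^{1/2}e^{\|a-\nu_0\|^2/2+\|b\|^2/2}.
\]
Hence the moments $\tilde m_k(\nu)$ of $P^{\kappa'}_\nu$ are entire of order at most two. Also $m_k(U)=\tilde m_k(V)$ almost surely.

By Lemma \ref{lem:field}, there are polynomials $N_j$, $M_j$ and $D$ in finitely many of the moments $m=(m_k)$ such that $D(m)\not\equiv0$ and
\[
\mu_j=N_j(m)/D(m),\qquad\rho_j(\mu_j)=M_j(m)/D(m).
\]
Since $U$ has a density, $D(\tilde m(V))=D(m(U))\ne0$ almost surely. On the connected open set $\Omega=\{\nu\in\C^r:D(\tilde m(\nu))\ne0\}$, define $g_j=N_j(\tilde m)/D(\tilde m)$ and $G_j=M_j(\tilde m)/D(\tilde m)$. Then, almost surely,
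\[
U_j=g_j(V),\qquad\rho_j(g_j(V))=G_j(V).
\]
If $r\le q$, the locally Lipschitz map $\Re g$ sends null subsets of $\Omega\cap\R^r$ to null subsets of $\R^q$, so $V$ has a density. Thus $V$ has a density in all cases. Write $\rho_j=u/v$ with $u$ and $v$ entire. The identity theorem gives $u\circ g_j=G_j\cdot(v\circ g_j)$ on $\Omega$.

Restrict to any complex line that meets $\Omega$. There $g_j$ and $G_j$ are meromorphic of order at most two. Suppose that $g_j$ is not constant on the line, so that $\rho_j\circ g_j=G_j$. Since $\rho_j$ is transcendental, a pole of $g_j$ would be an essential singularity of $G_j$. So $g_j$ is entire on the line. By the Edrei--Fuchs theorem it is a polynomial. If its degree is $k$, then $\rho_j\circ g_j$ has order at least $2k$, and hence $k=1$.

All second directional derivatives of $g_j$ therefore vanish on $\Omega$, and $g_j$ is affine. Taking real parts in $U=g(V)$ proves that $\kappa$ is rigid.

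It remains to show that Assumption \ref{ass:var} is generic. Regard (\ref{variance}) as a polynomial in the weights, and consider a directed path from a hidden unit to the output. The square of the product of the weights along this path occurs as a monomial in $s_S^2$ exactly when all hidden units of the path are active in $S$. So if $s_S^2=s_{S^j}^2$ as polynomials, the two patterns have the same active paths.

Every active unit of $S^j$ lies on an active path, so it is active in $S$. Any further active unit of $S$ would lie in the first layer and create a further active path. Hence $S=S^j$. The product of the polynomials $s_S^2-s_{S^j}^2$, over all $j$ and all $S\ne S^j$, is thus nonzero. Assumption \ref{ass:var} holds outside its zero set. \qed

\section{Proofs of Theorem \ref{thm:stable} and Theorem \ref{thm:mle}}\label{S3}

\subsection{Proof of Theorem \ref{thm:stable}}

Let $\bar\cY=\cY\cup\{\infty\}$ be the one-point compactification of $\cY$. From any subsequence, extract a further one along which $(f(X),f_n(X))$ converges in law to some $(U,V)$, and the probability measures $\phi(z)\,dz\,\kappa_n(dy\mid z)$ converge weakly on $\R^r\times\bar\cY$. The limit has a Gaussian first marginal, so it equals $\phi(z)\,dz\,\kappa'(dy\mid z)$ for a kernel $\kappa'$ into $\bar\cY$.

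Let $T$ be continuous on $\bar\cY$, and put
\[
F(\mu)=\int T\,dP^\kappa_\mu,\qquad G_n(\nu)=\int T\,dP^{\kappa_n}_\nu,\qquad G(\nu)=\int T\,dP^{\kappa'}_\nu .
\]
The functions $z\mapsto\int T\,d\kappa_n(\cdot\mid z)$ are uniformly bounded, and bounded continuous functions are dense in $L^1(\phi\,dz)$. The weak convergence therefore gives $G_n\to G$ pointwise. By (\ref{upper}), the $G_n$ have a common Lipschitz constant on $\R^r$, so the convergence is locally uniform. Using tightness,
\[
\E|F(U)-G(V)|=\lim\E|F(f(X))-G(f_n(X))|=\lim\E|F(f(X))-G_n(f_n(X))|=0 .
\]
Letting $T$ range over a countable dense set gives $P^\kappa_U=P^{\kappa'}_V$ almost surely. In particular $\kappa'(\{\infty\}\mid z)=0$ for almost every $z$, so $\kappa'$ is a decoder after a change on a null set.

By rigidity, $U=AV+c$ almost surely. Hence $r=q$ and $A$ is invertible. Finally, $f(X)-Af_n(X)-c$ converges in law to $U-AV-c=0$, so it converges to zero in probability. \qed

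\subsection{Proof of Theorem \ref{thm:mle}}

Let $p(y\mid x)$ be the true class probabilities, and let $p'$ be those of a model $(g,\kappa')$ with $g\in\mathcal F_n$. For each class $y$ of positive probability, $P^\kappa_\mu(\{y\})$ is bounded below on the ball of Assumption \ref{ass:sieve}. On these classes, the functions
\[
l_{p'}=\log\frac{p+p'}{2p}
\]
are therefore uniformly bounded, and they are Lipschitz in $p'$.

By (\ref{upper}), the maps $\nu\mapsto P^{\kappa'}_\nu(\{y\})$ have a common Lipschitz constant over all decoders. On the ball they thus form a totally bounded set in the supremum norm. Together with Assumption \ref{ass:sieve}(iv), this shows that the class $\{l_{p'}\}$ has logarithmic covering numbers $o(n)$ at every fixed scale. Write $\E_n$ for the sample mean. Hoeffding's inequality and a union bound give $\sup_{p'}|\E_nl_{p'}-\E l_{p'}|\to0$ in probability.

Choose $g_n\in\mathcal F_n$ with $\E\|g_n(X)-f(X)\|\to0$. Let $p_n$ and $\hat p$ be the class probabilities of $(g_n,\kappa)$ and $(\hat f_n,\hat\kappa_n)$. Since $\log P^\kappa_\mu(\{y\})$ is Lipschitz on the ball, $\E|\log(p_n/p)|\to0$. Concavity of the logarithm and the definition of the estimator give
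\[
\E_nl_{\hat p}\ge\tfrac12\E_n\log(\hat p/p)\ge\tfrac12\E_n\log(p_n/p)-o(1)=-o_P(1).
\]
On the other hand, Pinsker's inequality gives $\E l_{p'}\le-\frac12\E\|p'(\cdot\mid X)-p(\cdot\mid X)\|_{\rm TV}^2$ for every $p'$. So the mean total variation error of $\hat p$ tends to zero in probability.

By Theorem \ref{thm:stable}, for every $\epsilon>0$ there is $\epsilon'>0$ such that every model with encoder in the ball and mean total variation error below $\epsilon'$ has $\Delta<\epsilon$. Therefore $\Delta(\hat f_n)\to0$ in probability. \qed

\end{document}
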